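\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Db}{\overline{\mathcal{D}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gb}{\bar{\mathcal{G}}}
\newcommand{\Sig}{\Sigma_\varepsilon}
\newcommand{\KL}{d_{\mathrm{KL}}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Limits to mitigating model error by linear observation operators in advection-diffusion problems with polynomial reaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
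An approximate model yields the correct Bayesian posterior if its error lies in the kernel of the observation operator.
Cvetkovi\'c, Lie, Bansal and Veroy proposed choosing linear observation operators by this criterion.
They met it when inferring a source amplitude in a linear advection-diffusion equation whose initial condition is omitted from the model.
We show that this example does not survive the addition of a polynomial reaction of degree at least two, with negative leading coefficient and nonnegative constant term.
We assume a smooth bounded domain with Neumann boundary condition, a positive source profile, a nonnegative nonzero initial condition, and a prior whose support contains a convex set with dense affine hull.
Consider any linear observation operator that ignores an initial time interval and is continuous in the $C^{2,1}$ norm, or in a H\"older refinement of spatial order less than three.
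If it satisfies the criterion, then the posterior equals the prior.
Adjusting the mean and covariance of the noise does not avoid this conclusion, even if the model error is known.
Under a norm bound and a moment condition, a given information gain forces a positive Kullback--Leibler error, uniformly in the number of observations.
The order three is sharp: if the normal derivative of the source profile does not vanish identically, then a third-order boundary observation is informative and satisfies the criterion.
\end{abstract}

\section{Introduction}

Many inverse problems ask for a parameter $\theta$ that determines the state of a physical system, given noisy linear measurements of that state.
The data are then modelled by
\begin{equation}\label{eq:data}
 Y=\Ob\M^\dagger(\theta)+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Sig),
\end{equation}
where $\M^\dagger$ is the `best model', $\Ob$ is a linear `observation operator' with values in $\R^n$, and $\Sig$ is positive definite.
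A prior $\mu$ on $\theta$ leads to the best posterior $\mu^{y,\dagger}$.
Replacing $\M^\dagger$ by an approximate model $\M$ introduces the `model error' $\delta^\dagger\coloneqq\M^\dagger-\M$, and in general changes the posterior.

Cvetkovi\'c, Lie, Bansal and Veroy \cite{CLBV} bounded this change in terms of $\Ob\delta^\dagger$.
Their bound suggests choosing $\Ob$ so that
\begin{equation}\label{eq:criterion}
 \Ob\delta^\dagger(\theta)=0\quad\text{for $\mu$-almost every }\theta .
\end{equation}
Since the zero operator satisfies \eqref{eq:criterion}, the question is whether an informative operator does.
In \cite[Section 3]{CLBV} the answer is positive for the equation
\[
 (\partial_t+\Lo)u=s(x)\theta(t),\qquad \Lo=-\kappa\Delta+v\cdot\nabla,
\]
when the approximate model replaces the initial condition $b^\dagger$ by zero.
Point values of $(\partial_t+\Lo)u$ do not depend on $b^\dagger$, and they reveal point values of $\theta$.

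The theory in \cite{CLBV} allows nonlinear models, but in this example the models are affine.
We ask whether the example extends to $(\partial_t+\Lo)u=f(u)+s\theta$ with a nonlinear reaction $f$.
It is clear that the particular operator above stops working.
However, one may also use nonlocal operators that combine derivatives at all positions and times, and one may tailor them to $f$ and $b^\dagger$.
The parameter is a function of time only, so there appears to be ample room for such a choice.

\paragraph{Contributions}
We show that there is no such room when $f$ is a polynomial of degree at least two with negative leading coefficient and $f(0)\ge0$.
This class includes second-order decay and the Fisher--KPP and Allen--Cahn reactions, however weak the reaction is.
The other assumptions, stated in Section~\ref{sec:bounds}, are a smooth domain, $s>0$, a nonzero $b^\dagger\geq0$, and a prior with sufficiently rich support.
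There is no genericity assumption and no restriction on the dimension.

Theorem~\ref{thm:main} states that every linear relation between $\theta$, $\M(\theta)$ and $\M^\dagger(\theta)$ of spatial order less than three is trivial: each of its terms depends on $\theta$ only through $\theta(0)$.
This covers all operators that are continuous on the state space of \cite{CLBV}.
For operators that ignore an initial time interval, we deduce that the approximate posterior, or any enhanced noise posterior, agrees with the best posterior for almost all data only if the latter is the prior (Proposition~\ref{prop:exact}).
Under a norm bound and a moment condition, we obtain a lower bound on the expected Kullback--Leibler (KL) error that is independent of the number of observations (Theorem~\ref{thm:lower}).
Finally, we construct a third-order operator that does satisfy \eqref{eq:criterion}, and is informative when $s$ has a nonzero normal derivative somewhere (Proposition~\ref{prop:third}).
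It shows that neither the order restriction nor the norm bound can be removed.

\subsection{Overview of related work}

The closest work is \cite{CLBV}, whose upper bounds rest on the stability estimates of \cite{Sprungk}.
Its authors argue informally that informative operators satisfying \eqref{eq:criterion} may be unavailable for a different splitting of their linear equation.
They leave open the design of such operators in general, and the study of nonlinear observation operators.

The enhanced noise approach is due to Kaipio and Somersalo \cite{KS}.
Schneider and Helin \cite{SH} choose its mean and covariance by minimising the expected KL error of the posterior.
Theorem~\ref{thm:lower} bounds the same quantity from below for our problem, when the observation operator may be optimised as well.
Calvetti and Somersalo \cite{CS} remove model error by projecting a given data vector, and note that the projection destroys all information if the errors span the data space.
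We prove such a loss simultaneously for all admissible ways of observing a PDE.
We are not aware of an earlier result of this kind.

Our proof borrows two ideas.
The first is to generate new control directions from the nonlinearity.
It goes back to Agrachev and Sarychev \cite{AS}, and we use it in the form of large translations over short times, as in \cite{GHM,Nersesyan}.
Algebras of functions and Weierstrass approximation are used for the same purpose in \cite{BDP}.
These works steer one solution with a saturating family of profiles.
Here a single profile acts on two solutions, and the pair is not approximately controllable, because the comparison principle keeps it ordered.
We compensate by using analytic continuation, which lets us apply operations that no control can realise.

The second idea is to differentiate a nonlinear equation twice and use density of products of linearised solutions; see \cite{KLU}, and \cite{LLLZ} for parabolic equations.
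In \cite{LLLZ} the boundary data can be varied.
Our boundary condition is fixed, and we obtain the required density from a Volterra equation.

\subsection{Outline}

Section~\ref{sec:bounds} states Theorem~\ref{thm:main} and derives its consequences for posteriors.
Section~\ref{sec:proof} proves that theorem.
Section~\ref{sec:examples} gives examples concerning the hypotheses, and Section~\ref{sec:conclusion} concludes.
Appendices~\ref{app:technical} and~\ref{app:deferred} contain technical lemmas and deferred proofs.

\subsection{Notation}

For a positive semidefinite matrix $\Lambda$, let $|z|_\Lambda^2\coloneqq z^\top\Lambda z$.
We write $\mu_\Phi$ for the probability measure with $\mu$-density proportional to $e^{-\Phi}$, and $\KL$ for the KL divergence.
The exterior unit normal of a domain is $\nu$, and $\partial_\nu$ is the normal derivative.
The dual of a Banach space $W$ is $W^*$.
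`Analytic' means real analytic.
We identify real numbers with constant functions, and products of functions are pointwise.

\section{Lower bounds in the presence of a nonlinear reaction}\label{sec:bounds}

Fix $T>0$ and consider
\begin{equation}\label{eq:pde}
 (\partial_t+\Lo)u=f(u)+s(x)\theta(t)\ \text{ in }\D\times(0,T),\qquad \partial_\nu u=0\ \text{ on }\partial\D\times(0,T).
\end{equation}
Let $\M^\dagger(\theta)$ be the solution with $u(0)=b^\dagger$, and $\M(\theta)$ the solution with $u(0)=0$.
Let $\Theta$ be the set of $\theta\in C([0,T])$ for which both solutions exist on $[0,T]$.
We make the following assumptions throughout.

\begin{enumerate}
\item[(A1)] The set $\D\subset\R^d$, $d\ge1$, is a bounded connected domain with smooth boundary, and $\kappa>0$.
The functions $v$, $s$ and $b^\dagger$ are smooth on $\Db$.
Moreover, $s>0$ on $\Db$, $b^\dagger\ge0$, $b^\dagger\not\equiv0$ and $\partial_\nu b^\dagger=0$.
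\item[(A2)] The reaction $f$ is a real polynomial of degree $p\ge2$ with leading coefficient $-c<0$, and $f(0)\ge0$.
\item[(A3)] The prior $\mu$ is a Borel probability measure on $\Theta$.
Its support in $\Theta$ contains a convex set whose affine hull is dense in $C([0,T])$.
\end{enumerate}
Assumption (A3) holds if the support contains a ball, however small.
An example is the Mat\'ern prior of \cite[Section 4]{CLBV}, conditioned on $\Theta$ or on positivity.

Fix any $\alpha\in(0,1)$ and define the state space
\[
 \U\coloneqq\bigl\{w\in C([0,T],C^{2+\alpha}(\Db))\cap C^1([0,T],C^{\alpha}(\Db)):\ \partial_\nu w=0\bigr\}.
\]
By Lemma~\ref{lem:solutions}, $\Theta$ is open and connected and contains all nonnegative continuous functions, and $\M,\M^\dagger:\Theta\to\U$ are analytic.
An observation operator is a bounded linear map $\Ob:\U\to\R^n$.
This is what we mean by spatial order less than three.
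Since $\U$ embeds continuously in the $C^{2,1}$ state space of \cite[Section 3.2]{CLBV}, every observation operator allowed there is allowed here.

For $t_0\in(0,T)$, a linear map on $\U$ is `$t_0$-delayed' if it annihilates every state that vanishes on $[t_0,T]$.
It is `delayed' if this holds for some $t_0$.
The observations in \cite[Section 4]{CLBV} start at $t_0=0.1$.

\subsection{Absence of linear relations between the models}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3).
Let $\ell_0\in C([0,T])^*$ and $\ell_1,\ell_2\in\U^*$, and suppose that
\begin{equation}\label{eq:relation}
 \ell_0(\theta)+\ell_1(\M(\theta))+\ell_2(\M^\dagger(\theta))
\end{equation}
is $\mu$-almost surely constant.
Then, on all of $\Theta$, each of the three summands is an affine function of the number $\theta(0)$.
If $\ell_1$ or $\ell_2$ is delayed, then the corresponding summand is constant.
\end{theorem}

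We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof}.
Taking $\ell_0=0$ and $\ell_1=-\ell_2$ shows that a delayed operator satisfying \eqref{eq:criterion} produces data that are independent of $\theta$.
The operator may depend on $b^\dagger$, so knowledge of the model error does not help.

The Hahn--Banach theorem gives a geometric form of the result.
Whenever $\theta(0)=\theta'(0)$, the signal $\M^\dagger(\theta)-\M^\dagger(\theta')$ lies in the closed linear span of the model errors $\delta^\dagger(\supp\mu)$.
For $f=0$, this span is one-dimensional.

\subsection{Agreement of corrected and best posteriors}

The best posterior is $\mu^{y,\dagger}=\mu_{\Phi^{y,\dagger}}$, where $\Phi^{y,\dagger}(\theta)=\frac12|y-\Ob\M^\dagger(\theta)|^2_{\Sig^{-1}}$.
We compare it with `corrected posteriors'
\begin{equation}\label{eq:corrected}
 \mu^{y,\mathrm C}\coloneqq\mu_{\Phi^{y,\mathrm C}},\qquad
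 \Phi^{y,\mathrm C}(\theta)\coloneqq\tfrac12|y-\Ob'\M(\theta)-B\theta-m|_\Lambda^2 .
\end{equation}
Here $\Ob':\U\to\R^n$ and $B:C([0,T])\to\R^n$ are bounded and linear, $m\in\R^n$, and $\Lambda$ is symmetric positive semidefinite.
These objects may depend on the model error, but not on $y$.

With $\Ob'=\Ob$ and $B=0$, this family contains every enhanced noise posterior of \cite[Section 2.2]{CLBV}.
If also $m=0$ and $\Lambda=\Sig^{-1}$, we obtain the approximate posterior $\mu^{y,\mathrm A}$.
A singular $\Lambda$ describes a projection of the data.
The maps $\Ob'$ and $B$ allow linear regression of the model error on the approximate state and on the parameter.

Expanding the two misfits gives
\begin{equation}\label{eq:logratio}
 Z(y,\theta)\coloneqq\log\frac{\mathrm d\mu^{y,\dagger}}{\mathrm d\mu^{y,\mathrm C}}(\theta)
 =\langle\Sig^{-1/2}y,H(\theta)\rangle+h_1(\theta)+h_2(y),
\end{equation}
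where $h_1$ is continuous and
\begin{equation}\label{eq:H}
 H(\theta)\coloneqq\Sig^{-1/2}\Ob\M^\dagger(\theta)-\Sig^{1/2}\Lambda\Ob'\M(\theta)-\Sig^{1/2}\Lambda B\theta .
\end{equation}

\begin{proposition}\label{prop:exact}
Assume (A1)--(A3), and let $\Ob$ be delayed.
If $\mu^{y,\mathrm C}=\mu^{y,\dagger}$ for all $y$ in a set of positive Lebesgue measure, then $\mu^{y,\dagger}=\mu$ for every $y\in\R^n$.
\end{proposition}

\begin{proof}
Let $\theta,\theta'\in\supp\mu$.
By continuity in the parameter, the affine function $y\mapsto Z(y,\theta)-Z(y,\theta')$ vanishes on the given set.
Hence $H(\theta)=H(\theta')$.
Theorem~\ref{thm:main}, applied to each component of \eqref{eq:H}, shows that $\Ob\M^\dagger$ is constant.
Thus the best misfit does not depend on $\theta$.
\end{proof}

\subsection{Lower bound on KL divergence for corrected posteriors}

Let $Y$ be given by \eqref{eq:data}, with $\theta\sim\mu$ independent of $\varepsilon$.
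The expected information gain is $I\coloneqq\E\,\KL(\mu^{Y,\dagger}\Vert\mu)$.
We consider designs that satisfy
\begin{equation}\label{eq:normbound}
 \max\bigl\{\|\Sig^{-1/2}\Ob\|_{\rm op},\ \|\Sig^{1/2}\Lambda\Ob'\|_{\rm op},\ \|\Sig^{1/2}\Lambda B\|_{\rm op}\bigr\}\le K .
\end{equation}
For the approximate and enhanced noise posteriors we have $0\le\Lambda\le\Sig^{-1}$.
In that case \eqref{eq:normbound} reduces to the signal-to-noise bound $\|\Sig^{-1/2}\Ob\|_{\rm op}\le K$.

\begin{theorem}\label{thm:lower}
Assume (A1)--(A3) and $\E\|\M^\dagger(\theta)\|_\U^2<\infty$.
For all $K,I_0>0$ and $t_0\in(0,T)$ there is a constant $c_*>0$ with the following property.
For every $n$, every $\Sig$, every $t_0$-delayed $\Ob$, and every correction \eqref{eq:corrected} such that \eqref{eq:normbound} holds and $I\ge I_0$,
\[
 \min\bigl\{\E\,\KL(\mu^{Y,\dagger}\Vert\mu^{Y,\mathrm C}),\ \E\,\KL(\mu^{Y,\mathrm C}\Vert\mu^{Y,\dagger})\bigr\}\ge c_* .
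\]
\end{theorem}

\begin{proof}
Take $t_0$-delayed designs, indexed by $j$, that satisfy \eqref{eq:normbound} and for which the minimum tends to zero.
It suffices to show that $I_j\to0$.

The two expected divergences are the expectations of
\[
 z+e^{-z}-1\qquad\text{and}\qquad 1-(1+z)e^{-z}
\]
at $z=Z_j(Y_j,\theta)$, because $\E e^{-Z_j(Y_j,\theta)}=1$.
Both functions are nonnegative and bounded away from zero outside each neighbourhood of zero.
Hence $Z_j(Y_j,\theta)\to0$ in probability.

Let $\theta'\sim\mu$ be independent of $\theta$ and of the noise.
Fix $a>0$ and put $q_j(\theta)\coloneqq\mathbb P(|Z_j(Y_j,\theta)|>a\mid\theta)$, so that $q_j\to0$ in $L^1_\mu$.
The Cauchy--Schwarz inequality gives
\[
 \mathcal N(z,\mathrm{Id})(A)\le e^{|z-z'|^2/2}\,\mathcal N(z',\mathrm{Id})(A)^{1/2}
\]
for every Borel set $A$, in every dimension.
Therefore
\[
 \mathbb P\bigl(|Z_j(Y_j,\theta')|>a\mid\theta,\theta'\bigr)
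 \le\exp\bigl(\tfrac12K^2\|\M^\dagger(\theta)-\M^\dagger(\theta')\|_\U^2\bigr)\,q_j(\theta')^{1/2}.
\]
The left-hand side is at most one, so $Z_j(Y_j,\theta')\to0$ in probability as well.

By \eqref{eq:logratio}, the difference $Z_j(Y_j,\theta)-Z_j(Y_j,\theta')$ is Gaussian given $(\theta,\theta')$, with standard deviation $|H_j(\theta)-H_j(\theta')|$.
A Gaussian variable exceeds its standard deviation in modulus with probability at least $1/4$.
Thus $|H_j(\theta)-H_j(\theta')|\to0$ in probability.
The maps $H_j$ are equicontinuous by \eqref{eq:normbound}.
Hence this convergence holds at every point of $\supp\mu\times\supp\mu$.

We claim that, for all $\theta_1,\theta_2\in\Theta$,
\begin{equation}\label{eq:nosignal}
 |\Ob_j(\M^\dagger(\theta_1)-\M^\dagger(\theta_2))|_{\Sigma_{\varepsilon,j}^{-1}}\to0 .
\end{equation}
Otherwise, along a subsequence, there are unit vectors $z_j$ and $a>0$ with
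\[
 \langle z_j,\Sigma_{\varepsilon,j}^{-1/2}\Ob_j(\M^\dagger(\theta_1)-\M^\dagger(\theta_2))\rangle\ge a .
\]
The function $\langle z_j,H_j\rangle$ has the form \eqref{eq:relation}, with three functionals of norm at most $K$.
These triples have a weak-$*$ cluster point $(\ell_0,\ell_1,\ell_2)$.
For this cluster point, \eqref{eq:relation} is constant on $\supp\mu$, the functional $\ell_2$ is $t_0$-delayed, and $\ell_2(\M^\dagger(\theta_1)-\M^\dagger(\theta_2))\ge a$.
This contradicts Theorem~\ref{thm:main}.

Finally, convexity of the KL divergence gives
\[
 I_j\le\tfrac12\,\E|\Ob_j(\M^\dagger(\theta)-\M^\dagger(\theta'))|^2_{\Sigma_{\varepsilon,j}^{-1}} .
\]
This tends to zero by \eqref{eq:nosignal} and dominated convergence.
\end{proof}

By Lemma~\ref{lem:solutions}, the moment condition holds if $\mu$ is supported on a bounded set of nonnegative functions.
The constant $c_*$ depends on the equation, the prior, $\alpha$, $K$, $I_0$ and $t_0$.
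It comes from a compactness argument and is not explicit.

\section{Proof of the absence of linear relations}\label{sec:proof}

Fix $\gamma\in(\alpha,1)$, and let $X$ be the closure of $C^\infty(\Db)$ in $C^\gamma(\Db)$.
This is a Banach algebra.
Let $P_t=e^{-t\Lo}$ be the Neumann semigroup, and define
\[
 (\G g)(t)\coloneqq\int_0^tP_{t-r}g(r)\,\mathrm dr .
\]
Appendix~\ref{app:technical} lists the standard properties of $P_t$ and $\G$ that we use.

Throughout this section, $\ell_0,\ell_1,\ell_2$ satisfy the hypothesis of Theorem~\ref{thm:main}.
That hypothesis concerns the single pair $(0,b^\dagger)$ of initial states.
We first extend a differentiated form of it to all pairs from an algebra of states, at all positive times.
We then differentiate with respect to the state.

\subsection{Pairs of states that satisfy the relation}

For $\tau\in[0,T)$, $\beta\in X$ and $\theta\in L^1(0,T)$, consider the mild form of \eqref{eq:pde},
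\begin{equation}\label{eq:mild}
 u(t)=P_{t-\tau}\beta+\int_\tau^tP_{t-r}\bigl(f(u(r))+s\theta(r)\bigr)\,\mathrm dr .
\end{equation}
We call $\theta$ `admissible' for $(\tau,\beta)$ if \eqref{eq:mild} has a solution in $C([\tau,T],X)$.

For admissible $\theta$ and continuous $\vartheta$ with $\supp\vartheta\subset(\tau,T]$, let $\eta=V(\tau,\beta,\theta)\vartheta$ be the linearised response to $\vartheta$:
\[
 \eta=\G\bigl(f'(u)\eta+s\vartheta\bigr),\qquad \eta=0\ \text{ on }[0,\tau].
\]
Here $f'(u)\eta$ is extended by zero to $[0,\tau]$.
If $\supp\vartheta\subset[\tau',T]$ with $\tau'>\tau$, then $\eta$ vanishes on $[0,\tau']$.
It solves a linear Volterra equation, so $\eta\in\U$ depends analytically on $u|_{[\tau',T]}\in C([\tau',T],X)$.

Define $R_\tau$ to be the set of $(\beta_1,\beta_2)\in X\times X$ such that
\begin{equation}\label{eq:R}
 \ell_0(\vartheta)+\ell_1\bigl(V(\tau,\beta_1,\theta)\vartheta\bigr)+\ell_2\bigl(V(\tau,\beta_2,\theta)\vartheta\bigr)=0
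\end{equation}
for all such $\vartheta$ and all $\theta$ admissible for both states.

\begin{lemma}\label{lem:R}
The sets $R_\tau$ have the following properties.
\begin{enumerate}[(i)]
\item $(0,b^\dagger)\in R_0$.
\item Let $u_1,u_2$ be mild solutions on $[\tau,\tau']$, $\tau'<T$, with the same amplitude.
If $(u_1(\tau),u_2(\tau))\in R_\tau$, then $(u_1(\tau'),u_2(\tau'))\in R_{\tau'}$.
\item If $\tau_j\ge\tau$ and $\tau_j\to\tau$, then every limit of pairs in $R_{\tau_j}$ belongs to $R_\tau$.
\item For any $k\geq0$, a pair belongs to $R_\tau$ as soon as \eqref{eq:R} holds for all $\vartheta$ and all admissible $\theta\ge k$.
\item Let an analytic curve in $X\times X$ be defined on an open interval.
If it lies in $R_\tau$ on a nonempty open subinterval, then it lies in $R_\tau$ everywhere.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:R}.

\subsection{Operations that preserve the relation}

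Let $S$ be the set of $\zeta\in X$ such that
\[
 (\beta_1+a\zeta,\beta_2+a\zeta)\in R_\tau
 \quad\text{for all }\tau\in[0,T),\ (\beta_1,\beta_2)\in R_\tau,\ a\in\R .
\]
By Lemma~\ref{lem:R}(iii), $S$ is a closed linear subspace of $X$.
For $a>0$, define
\[
 \Psi_a(\beta)\coloneqq\beta\,\bigl(1+(p-1)a\beta^{p-1}\bigr)^{-1/(p-1)},
\]
provided that the expression in parentheses is strictly positive on $\Db$.
This is the time-$a$ map of the pointwise equation $w'=-w^p$.

\begin{lemma}\label{lem:operations}
The space $S$ is an algebra, it contains $1$ and $s$, and $P_tS\subset S$ for all $t>0$.
Moreover, if $(\beta_1,\beta_2)\in R_\tau$, then
\begin{enumerate}[(a)]
\item $(\lambda\beta_1,\lambda\beta_2)\in R_\tau$ for every $\lambda\in\R$;
\item $(\Psi_a(\beta_1),\Psi_a(\beta_2))\in R_\tau$ whenever both entries are defined;
\item $(P_t\beta_1,P_t\beta_2)\in R_{\tau+t}$ for $0<t<T-\tau$.
\end{enumerate}
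\end{lemma}

We defer the proof to Appendix~\ref{app:operations}.
Polynomial approximation in $C^1$ shows that $\varphi(\beta)\in S$ whenever $\beta\in S$ and $\varphi$ is smooth near the range of $\beta$.
In particular, $1/s\in S$, and $\Psi_a(\beta)\in S$ when it is defined.

\begin{proposition}\label{prop:allpairs}
For every $\tau\in(0,T)$, we have $S\times S\subset R_\tau$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:R}(i) and~\ref{lem:operations}(c), $(0,P_\tau b^\dagger)\in R_\tau$.
The function $P_\tau b^\dagger$ is smooth and strictly positive.
Hence
\[
 \Psi_1(MP_\tau b^\dagger)=\bigl((MP_\tau b^\dagger)^{1-p}+p-1\bigr)^{-1/(p-1)}\longrightarrow(p-1)^{-1/(p-1)}
\]
in $X$ as $M\to\infty$.
Since $\Psi_1(0)=0$, parts (a) and (b) and closedness give $(0,\lambda)\in R_\tau$ for every real $\lambda$.
Translation then gives
\begin{equation}\label{eq:constantgap}
 (\beta,\beta+\lambda)\in R_\tau\qquad(\beta\in S,\ \lambda\in\R).
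\end{equation}

Let $S_0\coloneqq\{\zeta\in S:(0,\zeta)\in R_\tau\}$.
This set is closed and invariant under scalar multiplication.
If $\zeta_1,\zeta_2\in S_0$, then $R_\tau$ contains
\[
 (0,\zeta_1),\qquad(\zeta_1,\zeta_1+\zeta_2),\qquad(\zeta_1,\zeta_1).
\]
By Lemma~\ref{lem:solutions}(b), all sufficiently large $\theta$ are admissible for these states.
Add the identities \eqref{eq:R} for the first two pairs and subtract the identity for the third.
Lemma~\ref{lem:R}(iv) gives $\zeta_1+\zeta_2\in S_0$.
Thus $S_0$ is a closed subspace.

Apply $\Psi_a$ to \eqref{eq:constantgap} for small $a$, and translate by $-\Psi_a(\beta)\in S$.
This gives $\Psi_a(\beta+\lambda)-\Psi_a(\beta)\in S_0$.
Taking the right derivative at $a=0$ yields
\[
 (\beta+\lambda)^p-\beta^p\in S_0\qquad(\lambda\in\R).
\]
Every coefficient of this polynomial in $\lambda$ belongs to $S_0$.
Since $p\ge2$, the coefficient of $\lambda^{p-1}$ is $p\beta$.
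Hence $S_0=S$, and a further translation proves the claim.
\end{proof}

\subsection{Density of products of linearised solutions}

Let $C_0\coloneqq\{g\in C([0,T],S):g(0)=0\}$, with the supremum norm.

\begin{lemma}\label{lem:products}
Consider the functions
\begin{equation}\label{eq:products}
 t\longmapsto (P_{t-\tau}\zeta)\cdot\G(s\vartheta)(t),
\end{equation}
extended by zero for $t\le\tau$, where $\tau\in(0,T)$, $\zeta\in S$, and $\vartheta$ is continuous with support in $(\tau,T]$.
Their linear span is dense in $C_0$.
\end{lemma}

We prove Lemma~\ref{lem:products} in Appendix~\ref{app:products}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (A2), $f$ has a largest real root $\rho$, and $f<0$ on $(\rho,\infty)$.
Choose $\rho'>\rho$ so that $f''$ has no zero in $(\rho,\rho']$.
The solution of $\bar u'=f(\bar u)$ with $\bar u(0)=\rho'$ stays in this interval.
It is a spatially constant solution of \eqref{eq:pde} with $\theta=0$.
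Put
\[
 E(t)\coloneqq\exp\int_0^tf'(\bar u(r))\,\mathrm dr,\qquad \Gb g\coloneqq E\,\G(g/E).
\]
Then $\Gb:C([0,T],X)\to\U$ is the bounded solution operator for $\partial_t+\Lo-f'(\bar u)$ with zero initial value.

Take $\tau,\zeta,\vartheta$ as in Lemma~\ref{lem:products}.
For small $|\lambda|$, let $u_\lambda$ be the solution with $\theta=0$ and $u_\lambda(\tau)=\bar u(\tau)+\lambda\zeta$.
Set $\eta_\lambda\coloneqq V(\tau,u_\lambda(\tau),0)(E\vartheta)$.
By Proposition~\ref{prop:allpairs},
\begin{equation}\label{eq:twolambda}
 \ell_0(E\vartheta)+\ell_1(\eta_{\lambda_1})+\ell_2(\eta_{\lambda_2})=0
\end{equation}
for all small $\lambda_1$ and $\lambda_2$.
We have
\[
 \eta_\lambda=\Gb\bigl((f'(u_\lambda)-f'(\bar u))\eta_\lambda+sE\vartheta\bigr),\qquad
 \eta_0=E\,\G(s\vartheta),\qquad
 \partial_\lambda u_\lambda(t)\big|_{\lambda=0}=\frac{E(t)}{E(\tau)}P_{t-\tau}\zeta .
\]
Differentiating \eqref{eq:twolambda} in $\lambda_i$ at zero therefore gives
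\[
 \ell_i\Bigl(\Gb\bigl[f''(\bar u)E^2\,(P_{\cdot-\tau}\zeta)\cdot\G(s\vartheta)\bigr]\Bigr)=0,\qquad i=1,2 .
\]
The scalar function $f''(\bar u)E^2$ has no zeros, so multiplication by it is an isomorphism of $C_0$.
Lemma~\ref{lem:products} implies that
\begin{equation}\label{eq:kills}
 \ell_1(\Gb g)=\ell_2(\Gb g)=0\qquad(g\in C_0).
\end{equation}

In particular, $\ell_1$ and $\ell_2$ annihilate $\eta_0=\Gb(sE\vartheta)$.
By \eqref{eq:twolambda}, $\ell_0$ annihilates all functions supported in $(0,T]$.
Hence $\ell_0(\theta)=\ell_0(1)\theta(0)$.

Now let $\theta\in\Theta$ and $u=\M(\theta)$.
The closed algebra $S$ contains $1$ and $s$ and is invariant under $P_t$.
So \eqref{eq:mild} can be solved in $S$, and by uniqueness $u$ takes values in $S$.
We have $u=\Gb(f(u)-f'(\bar u)u+s\theta)$.
The argument of $\Gb$ differs from its initial value $f(0)+s\theta(0)$ by an element of $C_0$.
By \eqref{eq:kills},
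\[
 \ell_1(\M(\theta))=f(0)\,\ell_1(\Gb1)+\theta(0)\,\ell_1(\Gb s).
\]
The proof of Lemma~\ref{lem:R}(i) shows that \eqref{eq:relation} is constant on all of $\Theta$.
Thus its third summand is also affine in $\theta(0)$.

Finally, suppose that $\ell_i$ is $t_0$-delayed, and let $u$ be the corresponding state.
Choose a smooth $\psi$ with $\psi=0$ on $[0,t_0/2]$ and $\psi=1$ on $[t_0,T]$.
Then
\[
 \ell_i(u)=\ell_i(\psi u)=\ell_i\bigl(\G(\psi f(u)+\psi s\theta+\psi'u)\bigr).
\]
Add to $\theta$ the function $\max\{1-jt,0\}$.
As $j\to\infty$, this perturbation tends to zero in $L^1$, and its product with $\psi$ eventually vanishes.
By Lemma~\ref{lem:solutions}(a), the change in $\ell_i(u)$ tends to zero.
The change in $\theta(0)$ is one, so the affine function has zero slope.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A third-order operator that removes the model error}

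Let $x_0\in\partial\D$ and $t_1,\dots,t_n\in(0,T)$.
For $w\in\U$, write $Aw\coloneqq(\partial_t+\Lo)w$, and define
\[
 \Ob_0w\coloneqq\bigl(\partial_\nu Aw(x_0,t_i)\bigr)_{i=1}^n,\qquad
 \Ob_hw\coloneqq\Bigl(\frac{Aw(x_0,t_i)-Aw(x_0-h\nu(x_0),t_i)}{h}\Bigr)_{i=1}^n .
\]
The operator $\Ob_0$ has spatial order three.
It is defined on the states with $Aw\in C([0,T],C^1(\Db))$.
For small $h>0$, $\Ob_h$ is a delayed observation operator on $\U$.

\begin{proposition}\label{prop:third}
Assume (A1)--(A3) and $\partial_\nu s(x_0)\neq0$, and fix $\Sig$.
\begin{enumerate}[(a)]
\item For every $\theta\in\Theta$,
\[
 \Ob_0\M^\dagger(\theta)=\Ob_0\M(\theta)=\bigl(\partial_\nu s(x_0)\,\theta(t_i)\bigr)_{i=1}^n .
\]
Thus $\Ob_0$ satisfies \eqref{eq:criterion} and has positive information gain.
\item Suppose that $\mu$ is supported on a bounded set of nonnegative functions.
For the operators $\Ob_h$, we have $\E\,\KL(\mu^{Y,\dagger}\Vert\mu^{Y,\mathrm A})=O(h^2)$ as $h\to0$, while the information gain stays bounded away from zero.
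\end{enumerate}
\end{proposition}

\begin{proof}
Both states satisfy $Au=f(u)+s\theta\in C([0,T],C^2(\Db))$.
The boundary condition gives $\partial_\nu f(u)=f'(u)\partial_\nu u=0$, which proves the identity.
By (A3), $\theta(t_1)$ is not almost surely constant, so the information gain is positive.

For (b), Lemma~\ref{lem:solutions}(c) shows that $A\delta^\dagger(\theta)=f(\M^\dagger(\theta))-f(\M(\theta))$ is bounded in $C([0,T],C^2(\Db))$, uniformly on $\supp\mu$.
Its normal derivative vanishes.
Taylor's formula gives $|\Ob_h\delta^\dagger(\theta)|\le Ch$.
The chain rule for the KL divergence, applied to the two joint laws of parameter and data, yields
\[
 \E\,\KL(\mu^{Y,\dagger}\Vert\mu^{Y,\mathrm A})\le\tfrac12\E|\Ob_h\delta^\dagger(\theta)|^2_{\Sig^{-1}}=O(h^2).
\]
Moreover, $\Ob_h\M^\dagger(\theta)\to\Ob_0\M^\dagger(\theta)$ for every $\theta$.
The last claim follows from (a) and the lower semicontinuity of mutual information under convergence in law.
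\end{proof}

The hypothesis on $s$ holds for the Gaussian profile of \cite{CLBV} on every smooth bounded domain: take the boundary point farthest from its centre.
Part (a) shows that the order restriction in Theorem~\ref{thm:main} is sharp.
The operator $\Ob_0$ requires no knowledge of $f$ or $b^\dagger$.
Part (b) shows that Theorem~\ref{thm:lower} fails without the norm bound.

\subsection{The role of the other hypotheses}

If $f(u)=a_0+a_1u$, then point values of $(\partial_t+\Lo-a_1)u$ satisfy \eqref{eq:criterion} and determine point values of $\theta$, as in \cite{CLBV}.
Thus the condition $p\ge2$ is necessary.
For every $f$, point values of $(\partial_t+\Lo)u-f(u)$ equal those of $s\theta$ under both models.
Hence nonlinear observation operators of order two achieve what no linear operator of order less than three can.

The dependence on $\theta(0)$ in Theorem~\ref{thm:main} does occur, because
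\[
 (\partial_t+\Lo)\M^\dagger(\theta)(x,0)=f(b^\dagger(x))+s(x)\theta(0).
\]
Finally, one cannot replace (A2) by the assumption that $f$ is analytic and not affine.
For $f=\sin$ and $b^\dagger=2\pi$, the model error is the constant $2\pi$, and every difference of two point values annihilates it.

\section{Conclusion}\label{sec:conclusion}

We added a polynomial reaction to the source identification problem of \cite{CLBV}.
Under (A1)--(A3), a delayed linear observation operator of spatial order less than three can remove the model error only by removing all information about the parameter.
Gaussian corrections of the form \eqref{eq:corrected} do not change this.
Exact mitigation becomes possible again with a nonlinear operator, or with a third-order boundary operator if $\partial_\nu s\not\equiv0$.

It would be useful to determine how the constant in Theorem~\ref{thm:lower} depends on the norm bound and on the strength of the reaction.
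Our results do not cover finite-dimensional priors, source profiles with zeros, or domains with corners, such as the one in the simulations of \cite{CLBV}.

\appendix

\section{Technical lemmas}\label{app:technical}

We use the following standard facts; see \cite[Sections 2.2 and 3.1]{Lunardi}, together with the strong maximum principle and Hopf's lemma.
The family $(P_t)$ is a strongly continuous analytic semigroup on $X$, and $P_t1=1$.
For $t>0$, $P_t$ maps $X$ to smooth functions that satisfy the Neumann condition.
It maps nonzero nonnegative functions to functions that are strictly positive on $\Db$.
For $0<\gamma_1<\gamma_2<1$,
\begin{equation}\label{eq:smoothing}
 \|P_t\zeta\|_{C^{2+\gamma_1}}\le Ct^{-1+(\gamma_2-\gamma_1)/2}\|\zeta\|_{C^{\gamma_2}},\qquad 0<t\le T .
\end{equation}
Taking $(\gamma_1,\gamma_2)=(\alpha,\gamma)$ and using $\partial_t\G g=g-\Lo\G g$ shows that $\G:C([0,T],X)\to\U$ is bounded.
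Taking $\gamma_1=\gamma$ gives
\begin{equation}\label{eq:integrable}
 \int_0^T\|\Lo P_t\zeta\|_X\,\mathrm dt<\infty\qquad\text{for every }\zeta\in C^\infty(\Db).
\end{equation}
No boundary condition on $\zeta$ is needed in \eqref{eq:integrable}.

\begin{lemma}\label{lem:solutions}
Assume (A1) and (A2), and fix $\tau\in[0,T)$.
\begin{enumerate}[(a)]
\item The admissible pairs $(\beta,\theta)$ form an open subset of $X\times L^1(0,T)$, on which $u\in C([\tau,T],X)$ depends analytically on $(\beta,\theta)$.
If $(\beta,\theta)$ is admissible, $\tau_j\geq\tau$, $\tau_j\to\tau$ and $\beta_j\to\beta$, then $\theta$ is eventually admissible for $(\tau_j,\beta_j)$.
The solutions converge in $C([\tau',T],X)$ for every $\tau'>\tau$.
\item If $\theta$ is admissible, then so is every integrable $\theta'\ge\theta$.
For each bounded set of initial states there is $k\geq0$ such that every integrable $\theta\ge k$ is admissible for all of them.
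\item The set $\Theta$ is open and connected, and contains all nonnegative continuous functions.
The maps $\M,\M^\dagger:\Theta\to\U$ are analytic, and bounded on bounded sets of nonnegative functions.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The right-hand side of \eqref{eq:mild} is a continuous polynomial in $(u,\beta,\theta)$.
Its derivative in $u$ is a Volterra operator with bounded kernel, and so has spectral radius zero.
The analytic implicit function theorem gives the first claim.
The others follow from Gronwall's inequality, since $\beta_j-u(\tau_j)\to0$ and $f$ is Lipschitz on bounded subsets of $X$.

(b) We have $\|f(u)\|_X\le C(\|u\|_\infty)(1+\|u\|_X)$.
By Gronwall's inequality, a solution continues as long as it is bounded pointwise.
Since $f$ is bounded above on every half-line $[-r,\infty)$, a lower bound on $u$ gives an upper bound through \eqref{eq:mild}.
The comparison principle supplies the lower bound.
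In the first claim, compare with the solution for $\theta$.
In the second, compare with a constant $-r$ below all the initial states, and choose $k$ so that $f(-r)+ks\ge0$.

(c) Openness follows from (a).
By (b), any two elements of $\Theta$ are joined to their maximum by segments in $\Theta$.
For $\theta\ge0$, zero is a subsolution, and the proof of (b) bounds $u$ in $C([0,T],X)$ in terms of $\|\theta\|_\infty$.
The remaining claims follow from $u=b+\G(f(u)+s\theta-\Lo b)$, where $b\in\{0,b^\dagger\}$.
\end{proof}

\begin{lemma}\label{lem:short}
Let $g(t,w)$ and $g_j(t,w)$ be polynomials in $w$ of degree at most $p$, with piecewise continuous coefficients from $[0,1]$ to $X$.
Suppose that the coefficients of $g_j$ converge uniformly to those of $g$.
Suppose also that $w'=g(t,w)$, $w(0)=\beta$, has a solution in $C([0,1],X)$.
If $\sigma_j\downarrow0$ and $e_j\to0$ in $C([0,1],X)$, then for large $j$ the equation
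\[
 w_j(t)=P_{\sigma_jt}\beta+e_j(t)+\int_0^tP_{\sigma_j(t-r)}g_j(r,w_j(r))\,\mathrm dr
\]
has a solution on $[0,1]$, and $w_j\to w$ uniformly.
\end{lemma}

\begin{proof}
As $\sigma\to0$, $P_\sigma$ tends to the identity uniformly on compact subsets of $X$.
Hence $w$ satisfies the $j$-th equation up to an error that tends to zero uniformly.
The maps $g_j(t,\cdot)$ are uniformly Lipschitz on bounded sets.
Gronwall's inequality bounds $\|w_j-w\|_X$ by a fixed multiple of this error, as long as $\|w_j-w\|_X\le1$.
This gives both existence on $[0,1]$ and convergence.
\end{proof}

\section{Deferred proofs}\label{app:deferred}

\subsection{Proof for pairs of states}\label{app:R}

\begin{proof}[Proof of Lemma~\ref{lem:R}]
(i) Denote \eqref{eq:relation} by $F(\theta)$.
The function $F$ is analytic on $\Theta$ and, by continuity, constant on $\supp\mu$.
Let $Q$ be the convex set in (A3), and fix $\theta_0\in Q$.
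For $\theta_1,\dots,\theta_k\in Q$, the function
\[
 (a_1,\dots,a_k)\longmapsto F\Bigl(\theta_0+\sum_ia_i(\theta_i-\theta_0)\Bigr)
\]
is constant on the standard simplex, and hence near zero.
So all Taylor terms of $F$ at $\theta_0$ of positive degree vanish on the span of $Q-\theta_0$, which is dense.
Since $\Theta$ is connected, $F$ is constant on $\Theta$.
Differentiating in the direction $\vartheta$ gives \eqref{eq:R} for $(0,b^\dagger)$ and continuous admissible $\theta$.
By Lemma~\ref{lem:solutions}(a) and density, it holds for all admissible $\theta\in L^1$.

(ii) Concatenate the given amplitude on $[\tau,\tau']$ with any amplitude that is admissible for both states at time $\tau'$.
For $\vartheta$ supported in $(\tau',T]$, the responses computed from time $\tau$ and from time $\tau'$ coincide.

(iii) Fix $\theta$ admissible for the limiting pair, and $\vartheta$ supported in $[\tau',T]$ with $\tau'>\tau$.
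By Lemma~\ref{lem:solutions}(a), the responses converge in $\U$.
Thus we may pass to the limit in \eqref{eq:R}.

(iv) Let $\theta$ be admissible for the pair.
The amplitudes $\theta+\lambda(k+|\theta|)$ are admissible for $\lambda\ge0$, and are at least $k$ for $\lambda\ge1$.
The left-hand side of \eqref{eq:R} is analytic in $\lambda$ near $[0,\infty)$ and vanishes for $\lambda\geq1$.
It therefore vanishes at $\lambda=0$.

(v) Let $J$ be a relatively compact open subinterval that meets the given subinterval.
By Lemma~\ref{lem:solutions}(b), there is $k$ such that every $\theta\ge k$ is admissible along the curve over $J$.
For such $\theta$, the left-hand side of \eqref{eq:R} is analytic on $J$ and vanishes on a nonempty open subset.
Hence it vanishes on $J$, and (iv) applies.
\end{proof}

\subsection{Proof for operations on pairs}\label{app:operations}

\begin{proof}[Proof of Lemma~\ref{lem:operations}]
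Each operation below is applied to both entries of a pair in $R_\tau$, and $\beta$ denotes either entry.
In Steps 1, 2, 4 and 5, we evolve for a short time $\sigma$ and rescale this time to $[0,1]$.
The resulting pair lies in $R_{\tau+\sigma}$ by Lemma~\ref{lem:R}(ii).
Lemma~\ref{lem:short} identifies its limit as $\sigma\to0$, and this limit lies in $R_\tau$ by Lemma~\ref{lem:R}(iii).
Except in Step 1, we evolve with $\theta=0$.

\emph{Step 1: $s\in S$.}
Use the amplitude $a/\sigma$, where $a\in\R$.
The rescaled right-hand side is $as+\sigma f(w)$, which tends to $as$.
The limiting state is $\beta+as$.

\emph{Step 2: if $\zeta\in S$ is smooth, then $\zeta^p\in S$.}
Let $\chi$ be $1$-periodic, equal to $2$ on $[0,1/3)$ and to $-1$ on $[1/3,1)$.
Its mean is zero, and the mean of $\chi^p$ is $m_p=(2^p+2(-1)^p)/3>0$.
Take large $M$ and $N$, and put $\sigma=M^{-p}$.

Alternate the evolution with translations by multiples of $\zeta$, so that
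\[
 u(\tau+\sigma t)=w(t)+M\chi(Nt)\zeta,\qquad w\text{ continuous},\quad w(0)=\beta .
\]
A final translation leads to $w(1)$.
There are finitely many translations, and each preserves the relation because $\zeta\in S$.
Since $P_t\zeta-\zeta=-\int_0^t\Lo P_r\zeta\,\mathrm dr$, this procedure is equivalent to solving
\begin{align*}
 w(t)={}&P_{\sigma t}\beta-\sigma M\int_0^t\chi(Nr)\Lo P_{\sigma(t-r)}\zeta\,\mathrm dr\\
 &+\int_0^tP_{\sigma(t-r)}\,\sigma f\bigl(w(r)+M\chi(Nr)\zeta\bigr)\,\mathrm dr .
\end{align*}
As a polynomial in $w$, the expression $\sigma f(w+M\chi\zeta)+c\chi^p\zeta^p$ has coefficients of size $O(1/M)$, uniformly in $N$.
Thus the equation has the form in Lemma~\ref{lem:short}, with limit $g=-cm_p\zeta^p$ and error
\[
 e(t)=-\sigma M\int_0^t\chi(Nr)\Lo P_{\sigma(t-r)}\zeta\,\mathrm dr
 -c\int_0^t\bigl(\chi(Nr)^p-m_p\bigr)P_{\sigma(t-r)}\zeta^p\,\mathrm dr .
\]

For fixed $M$, both kernels belong to $L^1((0,1),X)$ by \eqref{eq:integrable}, and both oscillating factors have mean zero.
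Hence $e\to0$ uniformly as $N\to\infty$.
Indeed, this is immediate for step-function kernels, and these are dense in $L^1$.
Choose $N=N(M)$ so that $\sup_t\|e(t)\|_X\le1/M$, and let $M\to\infty$.
The limiting state is $\beta-cm_p\zeta^p$.

Replacing $\zeta$ by its positive multiples gives translation by every negative multiple of $\zeta^p$.
Lemma~\ref{lem:R}(v) extends this to every real multiple.

\emph{Step 3: the smooth elements of $S$ form an algebra containing $1$.}
By Step 2 and polarisation, the product of any $p$ smooth elements of $S$ belongs to $S$.
By induction, $s\,q(s^{p-1})\in S$ for every polynomial $q$.
Since $s>0$, we can approximate $z\mapsto z^{-1/(p-1)}$ by polynomials in $C^1$ near the range of $s^{p-1}$.
Hence $1\in S$.
Taking $p-2$ factors equal to $1$ gives products of two smooth elements.

\emph{Step 4: proof of (a).}
Let $U_M$ solve $U_M'=f(U_M)$ with $U_M(0)=M$, and put $\sigma=aM^{1-p}/c$ with $a>0$.
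Translate by the constant $M$, evolve for time $\sigma$, and translate by $-U_M(\sigma)$.
As $M\to\infty$,
\[
 U_M(\sigma t)/M\longrightarrow(1+(p-1)at)^{-1/(p-1)}
\]
uniformly on $[0,1]$.
The function $w(t)=u(\tau+\sigma t)-U_M(\sigma t)$ satisfies the equation in Lemma~\ref{lem:short} with zero error and polynomial
\[
 \sigma\bigl(f(U_M(\sigma t)+w)-f(U_M(\sigma t))\bigr)\longrightarrow-\frac{pa}{1+(p-1)at}\,w .
\]
The limiting state is $(1+(p-1)a)^{-p/(p-1)}\beta$.
This proves (a) for $0<\lambda<1$, and Lemma~\ref{lem:R}(v) extends it to all real $\lambda$.

\emph{Step 5: proof of (b).}
Multiply by $M$, evolve for time $\sigma=aM^{1-p}/c$, and divide by $M$.
The rescaled polynomial is $\sigma f(Mw)/M$, which tends to $-aw^p$.
The limiting state is $\Psi_a(\beta)$.

\emph{Step 6: proof of (c).}
Let $\rho$ be a real root of $f$.
Replace $\beta$ by $\rho+\lambda\beta$, evolve for time $t$, subtract $\rho$, and divide by $\lambda e^{f'(\rho)t}$.
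These operations preserve the relation.
By Lemma~\ref{lem:solutions}(a), the evolution exists for small $\lambda$, and the result tends to $P_t\beta$ as $\lambda\to0$.

\emph{Step 7: $P_tS\subset S$.}
Let $\zeta\in S$, $a\in\R$ and $0<t<\sigma<T-\tau$.
Apply $P_{\sigma-t}$, translate by $a\zeta$, and apply $P_t$.
By (c),
\[
 (P_\sigma\beta_1+aP_t\zeta,\ P_\sigma\beta_2+aP_t\zeta)\in R_{\tau+\sigma}.
\]
For fixed $\sigma$, this pair is analytic in $t\in(0,\infty)$.
By Lemma~\ref{lem:R}(v), the inclusion holds for every $t>0$.
Now fix $t$ and let $\sigma\to0$ to obtain $P_t\zeta\in S$.

Since $P_t\zeta$ is smooth and tends to $\zeta$ as $t\to0$, the smooth elements are dense in $S$.
By Step 3, $S$ is an algebra.
\end{proof}

\subsection{Proof for density of products}\label{app:products}

\begin{proof}[Proof of Lemma~\ref{lem:products}]
Let $\mathcal Z\subset C_0$ be the closed span of the functions \eqref{eq:products}.
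Define a bounded operator $\mathcal K:L^1((0,T),S)\to C_0$ by
\[
 (\mathcal Kg)(t)\coloneqq\int_0^t(P_{t-r}g(r))\cdot(P_{t-r}s)\,\mathrm dr .
\]
If $g(r)=\vartheta(r)P_{r-\tau}\zeta$, then $\mathcal Kg$ is exactly \eqref{eq:products}.
Such functions $g$ span a dense subspace of $L^1((0,T),S)$.
Indeed, their closed span contains $\mathbf 1_{[\tau,\tau']}(r)P_{r-\tau}\zeta$.
Summing over fine partitions and using strong continuity gives all $S$-valued step functions.
Thus the range of $\mathcal K$ lies in $\mathcal Z$.

Let $h(t)=\varphi(t)P_\sigma\zeta$, where $\zeta\in S$, $\sigma>0$, $\varphi\in C^1([0,T])$ and $\varphi(0)=0$.
These functions span a dense subspace of $C_0$.
The function $g\coloneqq h'+\Lo h$ takes values in $S$, and
\[
 P_{t-r}g(r)=\partial_r\bigl(P_{t-r}h(r)\bigr).
\]
By \eqref{eq:integrable}, the map $r\mapsto P_{t-r}s$ is absolutely continuous on $[0,t]$, with derivative $\Lo P_{t-r}s$.
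Integration by parts gives
\[
 \mathcal Kg=s\,(h-\mathcal Wh),\qquad
 (\mathcal Wh)(t)\coloneqq\frac1s\int_0^t(P_{t-r}h(r))\cdot(\Lo P_{t-r}s)\,\mathrm dr .
\]
The operator $\mathcal W$ maps $C_0$ to itself, because $1/s\in S$ and $\Lo P_ts\in S$.
In the equivalent norm $\sup_te^{-\omega t}\|h(t)\|_X$, its norm is at most
\[
 C\int_0^Te^{-\omega t}\|\Lo P_ts\|_X\,\mathrm dt .
\]
By \eqref{eq:integrable}, this is less than one for large $\omega$.
Hence $h\mapsto s(h-\mathcal Wh)$ is an isomorphism of $C_0$.
It maps a dense subspace into $\mathcal Z$, so $\mathcal Z=C_0$.
\end{proof}

\end{document}
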